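# A Short Convergence Proof for Federated Functional Gradient Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the convergence theorem of Shen, Hassani, Kale and Karbasi for federated functional gradient boosting (FFGB). First, in the semi-heterogeneous setting, we rescale the error so that the algorithm becomes a running sum. Monotonicity of subgradients then controls a whole communication round with one inequality. After $T$ rounds of $K$ local steps, this gives squared error $O(1/T+1/K^2)$, which implies the original bound $O(K\log(KT)/T+1/K)$. The algorithm, step sizes and assumptions are unchanged. We then use the same rescaling to recover the guarantees for the fully-heterogeneous variants FFGB.C and FFGB.L.

## 1 Introduction

In federated learning, a server trains one model from data that remain on separate clients [11]. Communication is expensive, so each client takes several optimization steps between messages. The clients hold different data, and their models drift apart during these steps.

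Shen, Hassani, Kale and Karbasi [17] brought boosting to this setting. In their method, FFGB, each client approximates functional subgradients by weak learners and carries the approximation error forward in a residual. Suppose that the clients share a feature distribution $\alpha$. Their main theorem [17, Theorem 1] states that

$$
\|f^T-f^*\|_\alpha^2=O\left(\frac{\|f^0-f^*\|_\alpha^2}{KT}+\frac{KG^2\log(KT)}{T\gamma^2\mu^2}+\frac{(1-\gamma)G^2}{K\mu^2\gamma^2}+\frac{(1-\gamma)G^2\log(KT)}{KT\mu\gamma^2}\right).\tag{1}
$$

Here $G$ bounds the subgradients, $\mu$ is the regularization parameter, and $\gamma$ measures the quality of the weak learners.

Their proof follows a hypothetical average of the clients through every local step. It bounds the weak learners and the iterates, splits the progress term into three parts, compares objective values, and applies Young's inequality three times. It also reserves part of the strong convexity to absorb the last residual of each round. We show that a change of variables makes these steps unnecessary.

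**Contributions.**

1. **A short proof in the semi-heterogeneous setting.** We multiply the error before step $n$ by $\binom n2$ and expand one square per round. A single identity bounds both the client drift and the effect of the weak learners. The complete proof is Appendix A.
2. **A stronger conclusion.** The proof gives explicit constants and removes the logarithms and the dependence on $f^0$. With $K$ of order $\sqrt T$, the squared error is $O(1/T)$, where (1) gives $\tilde O(1/\sqrt T)$. The same bound holds in mean square under client sampling.
3. **The fully-heterogeneous setting.** The rescaling also yields the total variation and Wasserstein-1 guarantees of [17]. The proof of the main theorem does not use these extensions.

### 1.1 Related work

The algorithms and assumptions below are those of [17]. We compare with its arXiv version and know of no later simplification. Its analysis follows the pattern used for FedAvg by Li et al. [10]. We instead treat a block of steps as one perturbed step, as Nedić and Bertsekas [12] do for incremental subgradient methods.

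Residuals in boosting, and the geometric bound on their norm, come from Grubb and Bagnell [6]. In distributed training the same device is called error feedback [7, 16]. We reprove that bound in one line. Like [17], we also sum the residuals by parts, although we do so before taking inner products.

The rescaling is known for one machine with exact subgradients. Bach [1] uses it to write the iterates as weighted averages of subgradients, a form of dual averaging [13]. Lacoste-Julien, Schmidt and Bach [9] use the same weights to remove a logarithm. Panagiotakopoulos and Tsampouka [15] rescale stochastic gradient descent for support vector machines into a perceptron. Dual averaging has also been combined with local steps [18] and with error feedback [5]. Our estimate for the growth of a squared norm is of the kind used by Blackwell [3] and Novikoff [14]. Our contribution is to combine these ideas into a direct analysis of FFGB.

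## 2 Preliminaries

### 2.1 Notation

For a probability measure $\alpha$ on $\mathcal X\subseteq\mathbb R^d$, let $\mathcal L^2(\alpha)$ be the Hilbert space of square-integrable functions $\mathcal X\to\mathbb R^c$. Its inner product is $\langle f,g\rangle_\alpha=\int\langle f(x),g(x)\rangle\,d\alpha(x)$ and its norm is $\|\cdot\|_\alpha$. We write $\|f\|_{\alpha,\infty}$ for the supremum of $\|f(x)\|$ over $\operatorname{supp}(\alpha)$, and $\|f\|_{\rm lip}$ for the Lipschitz constant. The clipping map $\Pi_R$ projects each value $f(x)$ onto the Euclidean ball of radius $R$. The total variation and Wasserstein-1 distances are denoted by $\mathrm{TV}$ and $\mathrm W_1$.

### 2.2 Functional Minimization in Weighted $\mathcal L^2$ Space

A subgradient of a convex functional $\mathcal R$ at $f$ is a function $v$ with $\mathcal R[g]\ge\mathcal R[f]+\langle v,g-f\rangle_\alpha$ for all $g$. We write $\partial\mathcal R[f]$ for the set of subgradients and use two standard facts.

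* **Monotonicity.** If $v\in\partial\mathcal R[f]$ and $v'\in\partial\mathcal R[f']$, then $\langle f-f',v-v'\rangle_\alpha\ge0$. This is the sum of the two defining inequalities.
* **Sum and chain rules** [2, Chapter 16]. For real-valued continuous convex functionals on Hilbert spaces, $\partial(\mathcal R+\mathcal R')=\partial\mathcal R+\partial\mathcal R'$. If $J$ is a bounded linear map, then $\partial(\mathcal R\circ J)[f]=J^*\partial\mathcal R[Jf]$. The chain rule is needed only in Appendix B.

Boosting [4] replaces a subgradient by the output of a *weak learning oracle*. On a query $\phi$, the oracle returns $h=\mathrm{WO}(\phi)$ satisfying

$$
\|h-\phi\|_\alpha\le(1-\gamma)\|\phi\|_\alpha,\qquad 0<\gamma\le1.\tag{2}
$$

## 3 Federated Functional Minimization

Client $i\in\{1,\dots,N\}$ holds a distribution $P_i$ of examples $(x,y)$ with feature marginal $\alpha_i$. Put $\alpha=\frac1N\sum_i\alpha_i$. For a loss $\ell$ that is convex in its first argument, let $\mathcal R_i[f]=\mathbb E_{P_i}[\ell(f(x),y)]$. Given $\mu>0$, let $f^*$ be the minimizer over $\mathcal L^2(\alpha)$ of

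$$
\mathcal F[f]=\frac1N\sum_{i=1}^N\mathcal R_i[f]+\frac\mu2\|f\|_\alpha^2 .\tag{3}
$$

The problem is *semi-heterogeneous* if every $\alpha_i$ equals $\alpha$, and *fully-heterogeneous* otherwise.

### 3.1 Semi-heterogeneous Federated Optimization

**Algorithm (FFGB [17]).** In round $t=0,\dots,T-1$, client $i$ sets $g_i^{1,t}=f^t$ and $\Delta_i^{0,t}=0$. For $k=1,\dots,K$, it takes any $v_i^{k,t}\in\partial\mathcal R_i[g_i^{k,t}]$ and computes

$$
\begin{aligned}
h_i^{k,t}&=\mathrm{WO}\big(\Delta_i^{k-1,t}+v_i^{k,t}\big),\\
g_i^{k+1,t}&=g_i^{k,t}-\eta^{k,t}\big(h_i^{k,t}+\mu g_i^{k,t}\big),\\
\Delta_i^{k,t}&=\Delta_i^{k-1,t}+v_i^{k,t}-h_i^{k,t}.
\end{aligned}
$$

The server then sets $f^{t+1}=\frac1N\sum_i g_i^{K+1,t}$.

**Assumption 1.** Each $\mathcal R_i$ has subgradients at every point, and they satisfy $\|v\|_{\alpha_i}\le G$.

In particular, each $\mathcal R_i$ is Lipschitz, so the sum rule applies.

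**Theorem 1 (Convergence of FFGB).** *Suppose that every $\alpha_i$ equals $\alpha$, and that Assumption 1 and (2) hold. Let $\eta^{k,t}=\frac{2}{\mu(tK+k+1)}$. Then for every $f^0\in\mathcal L^2(\alpha)$ and all $K,T\ge1$,*

$$
\|f^T-f^*\|_\alpha\le\frac G\mu\left(\frac7{\sqrt T}+\frac{11(1-\gamma)}{\gamma K}\right).\tag{4}
$$

Squaring gives

$$
\|f^T-f^*\|_\alpha^2\le\frac{98\,G^2}{\mu^2T}+\frac{242\,(1-\gamma)^2G^2}{\mu^2\gamma^2K^2}.
$$

Up to absolute constants, these terms are at most the second and third terms of (1). Hence Theorem 1 implies [17, Theorem 1] in full. (In the degenerate case $K=T=1$, the logarithm in (1) must be read as $\log(KT+1)$.)

**Corollary 1.** *Under the same hypotheses, every $K\ge\sqrt T/\gamma$ gives $\|f^T-f^*\|_\alpha\le18G/(\mu\sqrt T)$.*

The proof rests on two observations. Rescaling the error cancels the shrinkage caused by the regularizer, so the updates simply add up. Monotonicity survives this rescaling, because it only asserts that an inner product is nonnegative.

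### 3.2 Fully-heterogeneous Federated Optimization

Put $G_1=\frac{1-\gamma}\gamma G$ and $G_2=\frac{2-\gamma}\gamma G$. The method FFGB.C minimizes (3) over functions bounded pointwise by $B$. We use the corrected version in the appendix of [17], which requires $B\ge2G/(\mu\gamma)$.

**Algorithm (FFGB.C [17]).** Run FFGB with subgradients taken in $\mathcal L^2(\alpha_i)$ and with two changes. The update of $g_i$ uses $\Pi_{G_2}(h_i^{k,t})$ in place of $h_i^{k,t}$, and each new residual is clipped by $\Pi_{G_1}$.

**Assumption 2.** For each client $i$, Assumption 1 and (2) hold in the norm $\|\cdot\|_{\alpha_i,\infty}$.

**Theorem 2 (Convergence of FFGB.C).** *Let $\omega=\frac1N\sum_i\mathrm{TV}(\alpha,\alpha_i)$ and $\eta^{k,t}=\frac4{\mu(tK+k+1)}$. Under Assumption 2, for $KT\ge3$,*

$$
\|f^T-f^*\|_\alpha\le\frac G\mu\left(\frac{14}{\sqrt T}+\frac{22(1-\gamma)}{\gamma K}+\frac{16\sqrt\omega}\gamma\right).
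$$

Since $G^2\omega/(\mu\gamma)^2\le GB\omega/(2\mu\gamma)$, squaring recovers the bound of [17, Theorem 2]. A final clipping by $\Pi_B$ cannot increase the error.

### 3.3 Federated Functional Least Squares Minimization

Now let $c=1$ and let each $P_i$ be an empirical distribution. Let $f^*$ minimize $\frac1N\sum_i\mathbb E_{P_i}[\frac12(f(x)-y)^2]$ subject to $\|f\|_{\rm lip}\le L/\gamma$. The strong convexity constant is $\mu=1$.

**Assumption 3.** For each client $i$:

* its labels lie in $[-B,B]$ and are interpolated by an $L$-Lipschitz function $u_i$;
* every point of $\operatorname{supp}(\alpha)$ is within distance $D$ of $\operatorname{supp}(\alpha_i)$;
* its oracle satisfies (2) in both $\|\cdot\|_{\alpha_i,\infty}$ and $\|\cdot\|_{\rm lip}$, and $\|h\|_{\rm lip}\le\|\phi\|_{\rm lip}$.

**Algorithm (FFGB.L [17]).** Run FFGB with the local step

$$
h_i^k=\mathrm{WO}(u_i-\Delta_i^{k-1}),\qquad g_i^{k+1,t}=g_i^{k,t}-\eta^{k,t}(g_i^{k,t}-h_i^k),\qquad\Delta_i^k=\Delta_i^{k-1}-u_i+h_i^k .
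$$

This is the method analyzed in the appendix of [17]. The pseudocode there reverses the sign of the query and returns $g_i^{K,t}$. We read both as misprints.

**Theorem 3 (Convergence of FFGB.L).** *Let $\omega=\frac1N\sum_i\mathrm W_1(\alpha,\alpha_i)$ and $\eta^{k,t}=\frac4{tK+k+1}$. Under Assumption 3, for $KT\ge3$,*

$$
\|f^T-f^*\|_\alpha^2\le\frac{64(1-\gamma)^2B^2}{\gamma^2K^2}+\frac{8L(2B+LD)\,\omega}{\gamma^2}.
$$

Up to absolute constants, the right side is at most the last two terms in [17, Theorem 3].

## A Proof of Theorem 1

We drop the subscript $\alpha$. Since $0\in\partial\mathcal F[f^*]$, the sum rule gives $v_i^*\in\partial\mathcal R_i[f^*]$ whose mean $v^*$ equals $-\mu f^*$. All of $v_i^{k,t}$, $v_i^*$ and $v^*$ have norm at most $G$. Put

$$
G_1=\tfrac{1-\gamma}\gamma G,\qquad A=2GK^2T,\qquad\rho=2G_1KT .
$$

Fix a round $t<T$ and omit it from the local variables. Write $n_k=tK+k$, so that $n_k\le KT$ for $k\le K$.

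**Rescaling.** Define

$$
z_i^k=\mu\binom{n_k}2(g_i^k-f^*),\qquad Z^t=\mu\binom{tK+1}2(f^t-f^*).
$$

Then $Z^0=0$, $z_i^1=Z^t$ and $Z^{t+1}=\frac1N\sum_iz_i^{K+1}$. The local update reads

$$
g_i^{k+1}-f^*=\frac{n_k-1}{n_k+1}(g_i^k-f^*)-\frac2{\mu(n_k+1)}(h_i^k-v^*).
$$

Multiplying by $\mu\binom{n_k+1}2$ turns it into $z_i^{k+1}=z_i^k-n_k(h_i^k-v^*)$. Substitute $h_i^j=v_i^j-(\Delta_i^j-\Delta_i^{j-1})$ and sum over $j=1,\dots,k$:

$$
z_i^{k+1}-Z^t=r_i^k-\sum_{j=1}^kn_j(v_i^j-v^*),\qquad\text{where}\quad r_i^k=n_k\Delta_i^k-\sum_{j=1}^{k-1}\Delta_i^j.\tag{5}
$$

By (2), $\|\Delta_i^k\|\le(1-\gamma)(\|\Delta_i^{k-1}\|+G)$, so $\|\Delta_i^k\|\le G_1$ by induction. Hence $\|r_i^k\|\le\rho$, and (5) gives

$$
\|z_i^k-Z^t\|\le A+\rho\quad(1\le k\le K+1),\qquad\text{and so}\qquad\|Z^{t+1}-Z^t\|\le A+\rho.\tag{6}
$$

**One round.** Since $z_i^k$ is a nonnegative multiple of $g_i^k-f^*$, monotonicity gives $\langle z_i^k,v_i^k-v_i^*\rangle\ge0$. Therefore

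$$
-\langle Z^t,v_i^k-v_i^*\rangle\le\langle z_i^k-Z^t,v_i^k-v_i^*\rangle\le2G(A+\rho).\tag{7}
$$

Average (5) over $i$ with $k=K$. In this average we may replace $v^*$ by $v_i^*$, so (7) yields

$$
\langle Z^t,Z^{t+1}-Z^t\rangle=\frac1N\sum_{i=1}^N\Big\langle Z^t,\;r_i^K-\sum_{k=1}^Kn_k(v_i^k-v_i^*)\Big\rangle\le\rho\|Z^t\|+A(A+\rho).\tag{8}
$$

Expanding $\|Z^t+(Z^{t+1}-Z^t)\|^2$ and using (6) and (8), we obtain

$$
\|Z^{t+1}\|^2\le(\|Z^t\|+\rho)^2+3(A+\rho)^2.\tag{9}
$$

**All rounds.** For $a\ge0$, the triangle inequality in the plane gives $\sqrt{(a+b)^2+c^2}\le a+\sqrt{b^2+c^2}$. Thus (9) and induction on $t$ give

$$
\|Z^t\|\le t\rho+\sqrt{3t}\,(A+\rho)\qquad(0\le t\le T).
$$

Finally, $\|Z^T\|\ge\frac\mu2K^2T^2\|f^T-f^*\|$ and $\sqrt T\le T$, so

$$
\|f^T-f^*\|\le\frac{2\big(\sqrt{3T}\,A+(1+\sqrt3)T\rho\big)}{\mu K^2T^2}=\frac{4\sqrt3\,G}{\mu\sqrt T}+\frac{4(1+\sqrt3)\,G_1}{\mu K}.
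$$

Since $4\sqrt3<7$, this proves (4). ∎

## B Proof of Theorem 2

Let $p_i=d\alpha_i/d\alpha$, so that $\frac1N\sum_ip_i=1$. The restriction map $\mathcal L^2(\alpha)\to\mathcal L^2(\alpha_i)$ has adjoint $v\mapsto p_iv$. By the sum and chain rules, the unconstrained minimizer of (3) equals $-v^*/\mu$, where $v^*=\frac1N\sum_ip_iv_i^*$ and $v_i^*$ is a subgradient of $\mathcal R_i$ in $\mathcal L^2(\alpha_i)$ at that minimizer. Thus $\|v^*(x)\|\le G\le\mu B$ almost everywhere, and this minimizer is $f^*$.

Neither clipping has any effect on $\operatorname{supp}(\alpha_i)$. Indeed, by induction each query is bounded there by $G_1+G=G/\gamma$. The new residual is then bounded by $G_1$, and the weak learner by $G_2$.

**Rescaling.** Fix $t<T$ and put

$$
n_k=tK+k,\qquad w_k=\binom{n_k}3,\qquad\bar w=\binom{KT}3,\qquad A=2GK\bar w,\qquad\rho=2G_1\bar w .
$$

Define $z_i^k=\mu\binom{n_k}4(g_i^k-f^*)$ and $Z^t=\mu\binom{tK+1}4(f^t-f^*)$. For all $n\ge1$,

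$$
\binom{n+1}4\frac{n-3}{n+1}=\binom n4,\qquad\binom{n+1}4\frac4{n+1}=\binom n3.\tag{10}
$$

The update therefore becomes $z_i^{k+1}=z_i^k-w_k(\Pi_{G_2}(h_i^k)-v^*)$. Hence, $\alpha_i$-almost everywhere, $z_i^{k+1}-Z^t=r_i^k-\sum_{j\le k}w_j(v_i^j-v^*)$, where

$$
r_i^k=\sum_{j=1}^kw_j(\Delta_i^j-\Delta_i^{j-1})=w_k\Delta_i^k-\sum_{j=1}^{k-1}(w_{j+1}-w_j)\Delta_i^j.\tag{11}
$$

The weights are nonnegative and nondecreasing. So $\|r_i^k(x)\|\le\rho$ and $\|z_i^k(x)-Z^t(x)\|\le A+\rho$ for $\alpha_i$-almost every $x$. In particular, (7) holds in $\mathcal L^2(\alpha_i)$.

**One round.** Set

$$
Y=\frac1N\sum_ip_i\,(z_i^{K+1}-Z^t)=\frac1N\sum_ip_i\Big(r_i^K-\sum_kw_k(v_i^k-v_i^*)\Big).
$$

At almost every point this is a convex combination, so $\|Y\|_\alpha\le A+\rho$. By (7) and $\frac1N\sum_i\|Z^t\|_{\alpha_i}\le\|Z^t\|_\alpha$, we have $\langle Z^t,Y\rangle_\alpha\le\rho\|Z^t\|_\alpha+A(A+\rho)$. Therefore

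$$
\|Z^t+Y\|_\alpha^2\le(\|Z^t\|_\alpha+\rho)^2+3(A+\rho)^2 .
$$

Since $\sum_i(p_i-1)=0$, the rest of the increment is

$$
Z^{t+1}-Z^t-Y=\frac1N\sum_i(p_i-1)\sum_kw_k\Pi_{G_2}(h_i^k).
$$

The function $\frac1N\sum_i|p_i-1|$ is at most $2$ and has integral $2\omega$, so its $\mathcal L^2(\alpha)$ norm is at most $2\sqrt\omega$. The last display thus has norm at most $b=2\sqrt\omega\,K\bar wG_2$.

**All rounds.** The induction of Appendix A now gives $\|Z^T\|_\alpha\le T(\rho+b)+\sqrt{3T}(A+\rho)$. Dividing by $\mu\binom{KT+1}4\ge\mu KT\bar w/4$, we get

$$
\|f^T-f^*\|_\alpha\le\frac{8\sqrt3\,G}{\mu\sqrt T}+\frac{8(1+\sqrt3)G_1}{\mu K}+\frac{8G_2\sqrt\omega}\mu .
$$

The theorem follows because $G_2\le2G/\gamma$. ∎

## C Proof of Theorem 3

The residual induction gives $\|\Delta_i^k\|_{\alpha_i,\infty}\le\frac{1-\gamma}\gamma B$ and $\|\Delta_i^k\|_{\rm lip}\le\frac{1-\gamma}\gamma L$. Hence each $h_i^k$ is $(L/\gamma)$-Lipschitz and bounded by $2B/\gamma$ on $\operatorname{supp}(\alpha_i)$. It is therefore bounded by $Q=(2B+LD)/\gamma$ on $\operatorname{supp}(\alpha)$.

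By (10), the updates sum to

$$
f^T=\frac1N\sum_iq_i,\qquad q_i=\binom{KT+1}4^{-1}\sum_{t=0}^{T-1}\sum_{k=1}^K\binom{tK+k}3h_i^k .
$$

Each $q_i$ is a convex combination of the $h_i^k$ and inherits their bounds. In particular, $f^T$ is feasible. Since $h_i^k-u_i=\Delta_i^k-\Delta_i^{k-1}$, applying (11) in each round gives

$$
\|q_i-u_i\|_{\alpha_i,\infty}\le\frac{2T\binom{KT}3}{\binom{KT+1}4}\cdot\frac{(1-\gamma)B}\gamma\le\frac{8(1-\gamma)B}{\gamma K}=:\varepsilon .
$$

Let $e=f^T-f^*$. Optimality of $f^*$ gives $\frac1N\sum_i\langle f^*-u_i,e\rangle_{\alpha_i}\ge0$, and so

$$
\|e\|_\alpha^2\le\frac1N\sum_i\big(\langle q_i,e\rangle_\alpha-\langle q_i,e\rangle_{\alpha_i}\big)+\frac1N\sum_i\langle q_i-u_i,e\rangle_{\alpha_i}.\tag{12}
$$

On $\operatorname{supp}(\alpha)$ we have $|f^*|\le B$, since otherwise $\Pi_B(f^*)$ would be feasible with smaller loss. Thus $|e|\le2Q$ there, and $\|e\|_{\rm lip}\le2L/\gamma$. It follows that $q_ie$ is $(4QL/\gamma)$-Lipschitz on $\operatorname{supp}(\alpha)$.

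As in [17], we compare the two measures by optimal transport [8]. Integrating against an optimal coupling of $\alpha$ and $\alpha_i$ bounds the first average in (12) by $4QL\omega/\gamma$. The second is at most $\varepsilon\|e\|_\alpha\le\frac12\varepsilon^2+\frac12\|e\|_\alpha^2$. Hence $\|e\|_\alpha^2\le\varepsilon^2+8QL\omega/\gamma$. ∎

## D Partial Device Participation

**Theorem 4.** *In the setting of Theorem 1, suppose that in each round the server averages over a uniformly random set of $m\ge1$ clients, drawn independently of everything else. Then $(\mathbb E\|f^T-f^*\|_\alpha^2)^{1/2}$ is at most the right side of (4).*

*Proof.* For the analysis, let every client perform its local steps, and use the notation of Appendix A. Now $Z^{t+1}$ is the mean of the sampled $z_i^{K+1}$, so (6) still holds. Its expectation over the sample is the mean over all clients, so (8) holds in expectation. Put $a_t=(\mathbb E\|Z^t\|^2)^{1/2}$. Since $\mathbb E\|Z^t\|\le a_t$, we get $a_{t+1}^2\le(a_t+\rho)^2+3(A+\rho)^2$. This is (9) with $a_t$ in place of $\|Z^t\|$, and the last step of Appendix A applies unchanged. ∎
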